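\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Paying Relays in Airtime: Truthful Cross-Layer Scheduling for
Cooperative Multi-Hop Cognitive Radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the elastic model of Xue and Ekici, secondary users (SUs) forward the
packets of a primary user (PU) along fixed routes and are repaid in airtime at
given rates. We ask how much PU throughput must be lost when the lowest rate
that an SU will accept, its cost, is private. We assume backlogged users,
linear payoffs, enforceable forwarding and an arbitrary static interference
graph. Suppose that routes have at most $H$ relays, costs are at most $C$, and
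the PU throughput with free relays is $\lambda_M$. We show that back-pressure
scheduling becomes truthful if each SU is offered a reward inversely
proportional to its cumulative backlog, capped at $C$. The factor lost against
the full-information optimum can be brought arbitrarily close to
$2+H\psi(C\lambda_M)$ or below, where $\psi(x)=x$ for $x\le1$ and
$\psi(x)=1+\ln x$ otherwise. In the worst case over networks, no
dominant-strategy mechanism improves this factor by more than an additive $4$.
Preset rewards can lose a factor $2^H/12$ on networks where ours is $O(H^2)$.
When costs are unbounded and no SU lies on every route, we compare with the
optimum after removal of the most valuable SU. The best worst-case factor is
then $\Theta(H\log\alpha)$, where $\alpha\ge2$ bounds the number of
simultaneously active SU links.
\end{abstract}

\section{Introduction}
In a cooperative Cognitive Radio Network (CRN), a licensed primary user (PU)
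obtains relay service from unlicensed secondary users (SUs) and pays for it
with access to its spectrum \cite{simeone}. Xue and Ekici \cite{xue} brought
this exchange to multi-hop networks with general interference. In their
\emph{elastic} model, every PU packet admitted to route $k$ entitles each relay
on the route to send $\rho_k$ packets of its own. Using back-pressure and
Lyapunov techniques \cite{te,gnt}, they approach the best PU throughput for the
given rewards with finite PU buffers. The rewards themselves are an input to
their algorithm. A reward that is too low drives a relay away and closes every
route through it. A reward that is too high consumes the airtime that the PU
needs. The right value depends on what forwarding costs the relay, which only
the relay knows.

Incentives for relays have been studied in several settings. Contracts for
spectrum sharing with private SU information are designed in \cite{duan} for
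two-hop relaying. In multi-hop networks, relays have been paid with money,
through VCG payments \cite{adhocvcg}, pricing games \cite{xiyeh} and
backlog-dependent prices \cite{neely}. Truthful purchase of a path can force an
overpayment proportional to its length \cite{frugal,ess}, and mechanisms that
minimize overpayment are developed in \cite{kkt,cegp}. Budget-feasible
procurement \cite{singer,chan,balkanski,cft} limits the sum of the payments,
and the guarantees in these works are for buyers with subadditive values.
Micali and Valiant \cite{mv} show that an auction can raise as revenue a
logarithmic fraction of the welfare available without the best bidder, and no
more. These results do not cover the elastic model. Relays on one route are
complements, and a payment in airtime may be concurrent with some payments,
exclude others, and interfere with the very service that it buys. We know of no
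earlier bound on the throughput lost to private costs in this model.

In this paper, we determine that loss in the worst case. Users are backlogged,
payoffs are linear, and an SU must forward the packets that it has agreed to
carry. Let $H$ be the largest number of relays on a route, $C$ a known bound on
the costs, and $\lambda_M\le1$ the PU throughput with free relays. Put
\[
\psi(x)=x\quad(0\le x\le1),\qquad \psi(x)=1+\ln x\quad(x\ge1).
\]
The \emph{ratio} of a mechanism is the largest factor by which its throughput
falls short of the full-information optimum.

Our contributions are the following. (1) We add a reward rule to the elastic
algorithm that makes it truthful, keeps all queues deterministically bounded,
and guarantees a ratio arbitrarily close to $2+H\psi(C\lambda_M)$ on every
network. (2) For every $H$ and every value of $C\lambda_M$, some network forces
a ratio of at least $H\psi(C\lambda_M)-2$ on all dominant-strategy mechanisms.
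A second mechanism replaces $H$ by the fractional chromatic number of the SU
links. (3) Rewards that are set in advance, even at random, can have a ratio
exponential in $H$ where our algorithm has ratio $O(H^2)$. (4) Without a bound
on the costs, and provided no SU lies on every route, the best worst-case ratio
against the optimum without the most valuable SU lies between $H\ln\alpha$ and
$H(4\ln\alpha+15)$. Here $\alpha\ge2$ bounds the number of SU links that can be
active together.

Section 2 sets up the model. Section 3 gives the algorithm and its analysis.
Performance limits are established in Section 4, and unbounded costs are
treated in Section 5. Section 6 concludes.

\section{Network Model}
We first recall the elastic model of \cite{xue} and then add private costs.

\subsection{Network Elements and Constraints}
A PU source reaches its destination through a set $\mathcal S$ of $N$ SUs,
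along $K$ fixed loop-free routes that may overlap. Route $k$ has relay set
$R_k\subseteq\mathcal S$, with $1\le H_k=|R_k|\le H$. Each SU $l$ also has an
\emph{SU link} to a receiver of its own. Time is slotted, all links have unit
rate, and all sources are backlogged. A fixed interference graph specifies
which pairs of links conflict. It is arbitrary, except that links sharing a
node always conflict. Let $\mathcal I$ be the set of indicator vectors of
conflict-free link sets.

For route rates $\lambda=(\lambda_k)\ge0$, write
\[
|\lambda|=\sum_k\lambda_k,\qquad y_l(\lambda)=\sum_{k:\,l\in R_k}\lambda_k
\]
for the PU throughput and the load of SU $l$. Together with SU rates
$s=(s_l)\ge0$, the route rates induce a demand vector $d$ on the links. The
\emph{airtime} of $(\lambda,s)$ is
\[
\tau(\lambda,s)=\min\{r\ge0:\ d\in r\,\mathrm{conv}(\mathcal I)\}.
\]
The function $\tau$ is monotone, subadditive and positively homogeneous. The
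pair $(\lambda,s)$ is \emph{feasible} if $\tau(\lambda,s)\le1$. Feasibility
implies $|\lambda|\le1$, since all last hops share the destination.

\subsection{Private Costs and Truthful Mechanisms}
SU $l$ has a private cost $c_l\ge0$ per forwarded packet, measured in packets
of its own. Its payoff is $s_l-c_ly_l(\lambda)$. No money changes hands. A PU
that knew $c=(c_l)$ would pay each SU its cost and obtain
\[
\OPT(c)=\max\{|\lambda|:\ \tau(\lambda,(c_ly_l(\lambda))_l)\le1\}.
\]
We call any $\lambda$ satisfying this constraint \emph{affordable}, and set
$\lambda_M=\OPT(0)$.

A \emph{mechanism} is a measurable map from reported costs to feasible pairs
$(\lambda(c),s(c))$. It is \emph{truthful} if, whatever the others report, an
SU maximizes its payoff by reporting its true cost, and that payoff is
nonnegative. It has \emph{ratio} at most $\Gamma$ on $[0,C]^N$ if
$|\lambda(c)|\ge\OPT(c)/\Gamma$ for all $c\in[0,C]^N$. Since the feasible set
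is convex and payoffs are linear, the definition includes randomized mechanisms
that are truthful in expectation. By the revelation principle it also includes
the average rates of any voluntary multi-round protocol with dominant
strategies.

We use the following standard fact \cite{myerson,oneparam}. Fix all reports
except that of SU $l$, and let $y_l(z)$ and $s_l(z)$ be its load and its rate
when it reports $z$. The case $C=\infty$, with costs in $[0,\infty)$, is
allowed.

\begin{lemma}\label{lem:myerson}
(a) In a truthful mechanism, $y_l(z)$ is nonincreasing and
$s_l(0)\ge\int_0^Cy_l(z)\,dz$.
(b) If $y_l(z)$ is nonincreasing and integrable, then the payment
\begin{equation}\label{eq:pay}
s_l(c_l)=\int_0^C y_l(\max\{z,c_l\})\,dz
\end{equation}
makes the true report optimal for SU $l$ and gives it a nonnegative payoff.
\end{lemma}

The function $\psi$ enters through the identity
\begin{equation}\label{eq:psi}
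\int_0^Z\min\{a,b/z\}\,dz=b\,\psi(aZ/b)\qquad(a,b>0,\ Z\ge0).
\end{equation}

\section{Descending-Reward Algorithm for the CRN}
The queues that drive the algorithm are defined in Subsection 3.1. The
algorithm and its guarantees follow in Subsection 3.2.

\subsection{Queues and Cumulative Backlogs}
The algorithm runs for $T$ slots, followed by a clearing period. As in
\cite{xue}, $U_m^k(t)$ is the number of PU packets at position $m$ of route
$k$. Position $0$ is the source, and $U_{H_k+1}^k(t)=0$. The backlog $Q_l(t)$
is the amount of data that SU $l$ has earned the right to send and has not yet
sent. It is a counter kept by the scheduler, so the SU cannot misreport it. SU
data is divisible, and a scheduled SU sends $\min\{Q_l(t),1\}$ units.

Let $a_k(t),\mu_m^k(t),\sigma_l(t)\in\{0,1\}$ indicate an admission to route
$k$, a transmission from position $m$ of route $k$, and the activation of SU
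link $l$, respectively. With $\mu_{-1}^k=a_k$, and all queues initially empty,
\begin{align*}
U_m^k(t+1)&=U_m^k(t)-\mu_m^k(t)+\mu_{m-1}^k(t),\qquad 0\le m\le H_k,\\
Q_l(t+1)&=[Q_l(t)-\sigma_l(t)]^++\rho_l(t)\,y_l(a(t)).
\end{align*}
The reward $\rho_l(t)$ now depends on the relay and on the slot. It is computed
from the \emph{cumulative backlog}
\[
Z_l(t)=\sum_{u=0}^tQ_l(u),\qquad Z_l(-1)=0.
\]

The only decision of an SU is when to \emph{leave}, and leaving is final. An SU
that has left must still forward the packets admitted earlier, and it still
receives the airtime that it has earned. A route is \emph{open} while none of
its relays has left.

\subsection{Descending-Reward Algorithm}
The parameters are $C>0$, positive integers $V$ and $T$, and a throughput
target $\bar\lambda\in(0,1]$. Set
\[
\Gamma=2+H\psi(C\bar\lambda),\qquad D=\frac{VT}{\Gamma},\qquad
B=\frac{N+2+HC^2}{2}.
\]
Each slot $t=0,\dots,T-1$ has three steps. The first is new, and the other two
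are those of the elastic algorithm of \cite{xue}. Ties are broken by fixed
rules, and no step consults the costs.

\medskip\noindent\textbf{1) Reward Regulator}: Each remaining SU is offered
\begin{equation}\label{eq:reward}
\rho_l(t)=\min\Big\{C,\ \frac{D}{Z_l(t)}\Big\},
\end{equation}
where $D/0=\infty$. It then stays or leaves.

\medskip\noindent\textbf{2) PU Congestion Controller}: Find the open route with
the smallest value of
\[
\pi_k(t)=U_0^k(t)+\sum_{l\in R_k}\rho_l(t)Q_l(t).
\]
If there is one and its value is at most $V$, admit one packet to it. Otherwise
admit nothing.

\medskip\noindent\textbf{3) Hop/Link Scheduler}: Let $W(t)$ be the maximum of
\[
\sum_k\sum_{m=0}^{H_k}\mu_m^k\,\big(U_m^k(t)-U_{m+1}^k(t)\big)
+\sum_l\sigma_lQ_l(t)
\]
over conflict-free schedules in which each link serves at most one route. Use a
schedule of weight at least $\gamma W(t)$ that contains only hops of positive
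weight. The constant $\gamma\in(0,1]$ is the accuracy of the scheduler, and
$\gamma=1$ is exact maximization.

\medskip
Let $A=\sum_{t<T}|a(t)|\le T$ be the number of admitted packets. The following
bounds hold however the SUs behave.

\begin{proposition}\label{prop:queues}
We have
\begin{equation}\label{eq:drift}
\gamma\sum_{t<T}W(t)\le BT+VA.
\end{equation}
Moreover, for all $t\le T$,
\[
U_m^k(t)\le V+1,\qquad
Q_l(t)\le Q_M\triangleq C+\max\Big\{\frac VC,\ \frac{\Gamma(B+V)}{\gamma}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $L(t)=\frac12\sum_{k,m}U_m^k(t)^2+\frac12\sum_lQ_l(t)^2$. We square the
queue dynamics, using
$([Q-\sigma]^++r)^2\le Q^2+\sigma^2+r^2+2Q(r-\sigma)$. Each SU takes part in at
most one transmission, which contributes at most $N/2$ in total to the
second-order terms. The source queues contribute at most $1$, and the rewards
at most $HC^2/2$. Hence
\[
L(t+1)-L(t)\le B+\sum_ka_k(t)\pi_k(t)-\gamma W(t)
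\le B+V|a(t)|-\gamma W(t).
\]
Summing over $t$ gives (\ref{eq:drift}), since $L(0)=0\le L(T)$.

The PU bound follows by the induction used in \cite{xue}. A source queue grows
only when it is at most $V$. Any other PU queue grows only when it is strictly
shorter than its predecessor, and then by one packet.

A single SU link is a conflict-free schedule, so $Q_l(t)\le W(t)$. By
(\ref{eq:drift}), $Z_l(t)\le(B+V)T/\gamma$ for $t<T$. Therefore
$V/\rho_l(t)\le Q_M-C$. The queue $Q_l$ grows only when
$\rho_l(t)Q_l(t)\le V$, and then by at most $C$. This proves the SU bound.
\end{proof}

After slot $T-1$ the queues are emptied one link at a time, downstream packets
first. By Proposition \ref{prop:queues}, a clearing period of
$F=K(H+1)^2(V+1)+N\lceil Q_M\rceil$ slots suffices, and we allot exactly this
many. Note that $F$ does not depend on $T$. All rates are averages over the
$T+F$ slots.

Call an SU \emph{sincere} if it leaves in the first slot with $\rho_l(t)<c_l$
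and not before. Our main result is as follows.

\begin{theorem}\label{thm:main}
(a) Being sincere is a dominant strategy for every SU and gives it a
nonnegative payoff.

(b) Let $\lambda$ be affordable with $|\lambda|\le\bar\lambda$. Suppose that
every SU with $y_l(\lambda)>0$ is sincere and has $c_l\le C$. Then
\begin{equation}\label{eq:main}
\frac AT\ \ge\ \frac{\gamma|\lambda|}{\Gamma}-\frac BV .
\end{equation}

(c) Take $\bar\lambda=\lambda_M$ and any $\epsilon>0$. If $V$, and then $T$,
are large enough, running the algorithm with sincere play for the reported
costs is a truthful mechanism whose ratio on $[0,C]^N$ is at most
$(2+H\psi(C\lambda_M))/\gamma+\epsilon$.
\end{theorem}

\emph{Remark 1 (Incentives)}: The algorithm is a descending clock auction
\cite{ms} in which trades made at earlier prices are kept, as in
\cite{ausubel}. The proof of (a) is the usual one for clock auctions, and it
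shows that sincerity is obviously dominant in the sense of \cite{li}. The
substance of the theorem is that the backlogs move each clock at the right
speed. Part (b) makes no assumption about SUs that $\lambda$ does not use.

\emph{Remark 2 (Buffers and Complexity)}: The tradeoff of \cite{xue} between a
throughput gap $O(1/V)$ and PU buffers $O(V)$ is retained. The reward regulator
needs one extra counter per SU. A suboptimal scheduler costs only its factor
$\gamma$ and has no effect on truthfulness.

\subsection{Proof of Theorem \ref{thm:main}}
We start with the standard comparison against a stationary randomized schedule.

\begin{lemma}\label{lem:compare}
If $\lambda$ is affordable, then in every slot
\[
W(t)\ge\sum_k\lambda_k\Big(U_0^k(t)+\sum_{l\in R_k}c_lQ_l(t)\Big).
\]
\end{lemma}

\begin{proof}
The demand of $(\lambda,(c_ly_l(\lambda))_l)$ is the mean of a random element
of $\mathcal I$. Assign each active PU link to one of the routes through it,
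with probabilities proportional to $\lambda_k$. Every hop of route $k$ is then
active with probability $\lambda_k$, and SU link $l$ with probability
$c_ly_l(\lambda)$. The backlog differences telescope along each route, so the
expected weight is the right-hand side.
\end{proof}

\emph{Part (a).} Since all queues are cleared, the payoff of SU $l$ is
\[
\frac1{T+F}\sum_{t<T}(\rho_l(t)-c_l)\,y_l(a(t)).
\]
For a sincere SU every term is nonnegative. Consider the first slot in which
another strategy differs from the sincere one. The earlier terms agree. If the
other strategy leaves, it collects nothing more, while the sincere one collects
nonnegative terms. If it stays, then $\rho_l(t)<c_l$. The offers never
increase, so it collects nonpositive terms, while the sincere one collects
zero.

\emph{Part (b).} We show that if few packets are admitted, then some route
stays open throughout, and that this route cannot be refused in most slots. We
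may assume $|\lambda|>0$. Suppose, for a contradiction, that
\begin{equation}\label{eq:suppose}
\sum_{t<T}W(t)<D|\lambda|\qquad\text{and}\qquad VA<D|\lambda|.
\end{equation}
Write $X_k=\sum_{t<T}U_0^k(t)$ and $Z_l=Z_l(T-1)$. Summing Lemma
\ref{lem:compare} over $t$ gives
\[
\sum_k\lambda_k\Big(X_k+\sum_{l\in R_k}c_lZ_l\Big)<D|\lambda|.
\]
Hence some route $k$ with $\lambda_k>0$ satisfies
\begin{equation}\label{eq:survivor}
X_k+\sum_{l\in R_k}c_lZ_l<D.
\end{equation}
Each relay $l\in R_k$ has $c_l\le C$ and $c_lZ_l(t)<D$ for all $t<T$. By
(\ref{eq:reward}) its offer is always at least $c_l$, so it never leaves. Route
$k$ is therefore open in every slot.

In each of the $T-A$ slots without an admission we must then have
$\pi_k(t)>V$. Since $\pi_k(t)\ge0$ in the other slots,
\begin{equation}\label{eq:refused}
V(T-A)\le X_k+\sum_{l\in R_k}\sum_{t<T}\rho_l(t)Q_l(t).
\end{equation}
Now $Q_l(t)=Z_l(t)-Z_l(t-1)$, and $z\mapsto\min\{C,D/z\}$ is nonincreasing.
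Also $Z_l\le\sum_{t<T}W(t)<D\bar\lambda$. By (\ref{eq:psi}),
\begin{equation}\label{eq:integral}
\sum_{t<T}\rho_l(t)Q_l(t)\le\int_0^{Z_l}\min\{C,D/z\}\,dz
\le D\,\psi(C\bar\lambda).
\end{equation}
We have $VA<D$ by (\ref{eq:suppose}) and $X_k<D$ by (\ref{eq:survivor}).
Substituting these bounds and (\ref{eq:integral}) into (\ref{eq:refused})
yields
\[
VT<2D+HD\,\psi(C\bar\lambda)=D\Gamma=VT,
\]
a contradiction. (Charging progress to a logarithmic potential on a solution
that survives all deletions is in the spirit of congestion balancing
\cite{bgs}.)

Thus one of the inequalities in (\ref{eq:suppose}) fails. In either case, using
(\ref{eq:drift}) if it is the first, $VA\ge\gamma D|\lambda|-BT$. Division by
$VT$ gives (\ref{eq:main}).

\emph{Part (c).} The rates are feasible because they are realized by a
schedule, and the mechanism is truthful by (a). By (b), its throughput is at
least $\frac{T}{T+F}\big(\gamma\OPT(c)/\Gamma-B/V\big)$. Serving one route one
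link at a time shows that $\OPT(c)\ge1/(H+1+HC)$ on $[0,C]^N$. The relative
error therefore vanishes uniformly in $c$ when $V$, and then $T$, are taken
large. \qed

\section{Performance Limits with Private Costs}
This section shows that the ratio in Theorem \ref{thm:main} is nearly the best
possible in the worst case. It also examines the roles of spatial reuse and of
adaptive rewards.

\subsection{Bounds on the Best Ratio}
For a given network and cost bound $C$, let $\Gamma^*$ be the infimum of the
ratios of truthful mechanisms. Let $\chi=\tau(0,\mathbf 1)$ be the fractional
chromatic number of the interference graph restricted to the SU links.

\begin{theorem}\label{thm:tight}
(a) On every network,
$\Gamma^*\le\min\{2+H\psi(C\lambda_M),\ 1+\chi\psi(C\lambda_M)\}$.

(b) For every integer $m\ge1$ and every $x>0$, there are a network with
$H=\chi=m$ and a bound $C$ with $C\lambda_M=x$ such that
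$\Gamma^*\ge m\psi(x)-2$.

(c) For every integer $m\ge1$ and every $C>0$, there is a network with
$H=\chi=m$ such that $\Gamma^*\ge m\ln(1+C/2)$.
\end{theorem}

A \emph{preset scheme} draws one reward vector $(\rho_l)$ from a distribution
that may depend on the network and on $C$, but not on the costs. SU $l$ takes
part if $\rho_l\ge c_l$. The PU then obtains the largest throughput that is
feasible with these rewards, using routes whose relays all take part. The ratio
is computed from the expected throughput. On networks with disjoint routes,
this covers every choice of the rewards $\rho_k$ in \cite{xue} made without
knowledge of the costs.

\begin{theorem}\label{thm:separate}
(a) For every $H$ there is a network with disjoint routes and $C=H4^H$ on which
every preset scheme has ratio at least $2^H/12$.

(b) For every $H\ge2$ with $H\ge24\ln H$, there is a network with $C=H$ in
which no two SU links of the same route conflict, and yet
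$\Gamma^*\ge H/(8+192\ln H)$.
\end{theorem}

\emph{Remark 3 (Tightness)}: Fix the value of $C\lambda_M$ and integer upper
bounds on $H$ and $\chi$, and let $m$ be the smaller bound. By Theorem
\ref{thm:tight}, the worst-case value of $\Gamma^*$ is within $2$ of
$m\psi(C\lambda_M)$. In terms of $m$ and $C\ge2$ alone it is $\Theta(m\log C)$.
A logarithmic loss also occurs when many units are bought under a single budget
\cite{chan}.

\emph{Remark 4 (Spatial Reuse)}: When $\chi$ is bounded, the loss does not grow
with the route length, because many relays can be paid in the same slot. This
contrasts with monetary path auctions \cite{frugal,ess}. Theorem
\ref{thm:separate}(b) shows that reuse within each route is not enough.

\emph{Remark 5 (Value of Adaptive Rewards)}: On the network of Theorem
\ref{thm:separate}(a), which has $2^{O(H^2)}$ SUs, Theorem \ref{thm:main} gives
ratio $O(H^2)$.

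\subsection{Proof of Theorem \ref{thm:tight}}
In all constructions from here on, routes share only the PU source and
destination. The only conflicts are the stated ones and those between links
sharing a node. If no further conflicts among PU links are stated, then
alternating odd and even hops on one route at a time gives
\begin{equation}\label{eq:two}
\tau(\lambda,0)\le2|\lambda|.
\end{equation}

\emph{Part (a).} The first bound is Theorem \ref{thm:main}(c) with $\gamma=1$.
For the second, let $\lambda(c)$ be the lexicographically largest maximizer of
$|\lambda|$ subject to
\[
\tau(\lambda,0)\le1,\qquad c_ly_l(\lambda)\le1\quad(l\in\mathcal S).
\]
Every affordable vector satisfies these constraints, so
$|\lambda(c)|\ge\OPT(c)$.

Suppose SU $l$ raises its report to $z$. The constraint set shrinks. If the old
solution remains in it, that solution is chosen again. Otherwise the old load
of $l$ exceeds $1/z$, and the new one does not. So $y_l(z)$ is nonincreasing.
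Since $y_l(z)\le\min\{\lambda_M,1/z\}$, each payment (\ref{eq:pay}) is at most
$\psi(C\lambda_M)$ by (\ref{eq:psi}). The total airtime is at most
$1+\chi\psi(C\lambda_M)$. Dividing all rates by this constant gives a feasible
pair and preserves truthfulness.

\emph{Parts (b) and (c).} Take one route with $m$ relays whose SU links
conflict pairwise. Let $ze_l$ denote the profile in which $l$ has cost $z$ and
all others have cost zero. Consider a truthful mechanism of ratio $\Gamma'$. At
the all-zero profile the SU rates sum to at most $1$, so Lemma
\ref{lem:myerson}(a) gives
\begin{equation}\label{eq:lower}
\Gamma'\ge\sum_l\int_0^C\OPT(ze_l)\,dz.
\end{equation}
By (\ref{eq:two}), $\OPT(ze_l)\ge1/(z+2)$. This proves (c).

For (b), let the $m+1$ PU links also conflict pairwise, so that
$\lambda_M=1/(m+1)$, and put $C=(m+1)x$. At the profile $ze_l$, one packet needs
two slots on the PU links at $l$. The other $m-1$ PU links can be served while
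$l$ receives its $z$ slots. Thus $\OPT(ze_l)\ge\min\{\lambda_M,1/(z+2)\}$, and
(\ref{eq:lower}) and (\ref{eq:psi}) give
\[
\Gamma'\ge m\int_2^{C+2}\min\{\lambda_M,1/z\}\,dz
\ge m\big(\psi(x)-2\lambda_M\big)\ge m\psi(x)-2. \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:separate}}
\emph{Part (a).} Let $n=H2^H$, so that $C=n2^H$. There is one route for each
$x\in\mathbb Z_n^H$, with relays $(x,1),\dots,(x,H)$. The SU links of $(x,h)$
and $(x',h)$ conflict when $x_h=x'_h$.

Choose a nonempty set $I\subseteq\{1,\dots,H\}$ and a point
$x^0\in\mathbb Z_n^H$ uniformly and independently. Call the $n$ distinct routes
$x^i=x^0+i\mathbf 1_I$, $i\in\mathbb Z_n$, \emph{special}. Relay $(x^i,h)$ has
cost $n$ if $h\in I$ and cost $1$ otherwise. All other relays have cost $C$.

Split one unit of flow evenly among the special routes. At a position $h\in I$,
their relays need one slot each and do not conflict. At a position $h\notin I$,
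they need one slot in total. SU links at different positions do not conflict.
With (\ref{eq:two}), this shows $\OPT(c)\ge1/3$.

Now fix a reward vector and let $g(x)=\{h:\rho_{(x,h)}\ge n\}$. A special route
can be used only if $g(x^i)\supseteq I$. We bound the flow on three classes of
routes.
\begin{itemize}
\item A route that is not special pays at least $C$ per packet to its first
relay. The SU links at the first position are covered by $n$ cliques. These
routes therefore carry at most $n/C=2^{-H}$ in total.
\item For each $h\notin I$, the special relays at position $h$ form a clique.
So the special routes with $h\in g(x^i)$ carry at most $1/n$ in total. Summing
over $h$, the special routes with $g(x^i)\supsetneq I$ carry at most
$H/n=2^{-H}$.
\item A special route with $g(x^i)=I$ carries at most $1/n$, since $I$ is
nonempty. Each $x^i$ is independent of $I$, so $g(x^i)=I$ has probability at
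most $1/(2^H-1)$. These routes carry at most $1/(2^H-1)$ in expectation.
\end{itemize}
The expected throughput is at most $4\cdot2^{-H}$. This remains true after
averaging over the reward vector. Hence some cost profile has expected
throughput at most $4\cdot2^{-H}$, which proves (a).

\emph{Part (b).} Take $H$ routes of $H$ relays each, and let the SU links at
the same position conflict pairwise. Then $\sum_ls_l\le H$ for every feasible
pair. Put $\nu=24\ln H$ and $p=\nu/H$. Independently give each relay cost $C=H$
with probability $p$, and cost zero otherwise.

Let $\mathcal G$ be the event that every route has at least $\nu/2$ costly
relays and every position has at most $2\nu$. By Chernoff bounds,
$\Pr(\mathcal G)\ge1-He^{-\nu/8}-He^{-\nu/3}\ge1/2$. On $\mathcal G$, an even
split of the flow and (\ref{eq:two}) give $\OPT(c)\ge1/(2+2\nu)$.

Consider a truthful mechanism of ratio $\Gamma'$. For any reports of the
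others, $s_l(0)\ge s_l(C)\ge Cy_l(C)$. By independence,
$\E s_l\ge(C/p)\,\E[y_l\ind{c_l=C}]$. Summing over $l$,
\[
H\ge\frac Cp\,\E\sum_k\lambda_k\,|\{l\in R_k:c_l=C\}|
\ge\frac{H^2}{\nu}\cdot\frac12\cdot\frac\nu2\cdot\frac1{\Gamma'(2+2\nu)}.
\]
Hence $\Gamma'\ge H/(8+8\nu)$. \qed

\section{Arbitrary Costs at the Relays}
So far the PU has known a bound on the costs. We now allow all
$c\in[0,\infty)^N$. By Theorem \ref{thm:tight}(c), no finite ratio against
$\OPT(c)$ can be guaranteed. We assume that no SU lies on every route, and,
following the idea of \cite{mv}, use the benchmark
\[
\OPT^-(c)=\min_{l\in\mathcal S}\
\max\{|\lambda|:\ \lambda\text{ affordable},\ y_l(\lambda)=0\}.
\]
It is nonincreasing in every cost. Let $\alpha\ge2$ be an integer such that no
conflict-free set contains more than $\alpha$ SU links. An affordable $\lambda$
has $\sum_lc_ly_l(\lambda)\le\alpha$, so for every $z>0$,
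\begin{equation}\label{eq:costly}
\text{the routes containing a relay of cost at least $z$ carry at most
$\alpha/z$ in total.}
\end{equation}

\subsection{Mechanism for Arbitrary Costs}
One cannot simply estimate $C$ from the reports and run the algorithm of
Section 3. An SU that raised its report could change the estimate and thereby
increase its own load, contrary to Lemma \ref{lem:myerson}(a). We instead split
the flow into geometrically decreasing portions and send each portion in one of
two modes. An SU will be able to force a portion from the first mode into the
second only if it already carries all of that portion.

Define the bottleneck costs
\[
\beta(c)=\min_k\max_{i\in R_k}c_i,\qquad
\beta_l(c)=\min_{k:\,l\notin R_k}\max_{i\in R_k}c_i,\qquad
\beta^*(c)=\max_l\beta_l(c),
\]
and let $k(c)$ be the smallest index attaining $\beta(c)$. Note that
$\beta\le\beta_l$ and that $\beta_l$ does not depend on $c_l$. For
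$j=1,2,\dots$, put
\[
\theta_j=\alpha^{j-1},\qquad
b_j(c)=\big[\min\{\OPT^-(c),\alpha^{1-j}\}-\alpha^{-j}\big]^+.
\]
Then $\sum_{j\ge1}b_j=\OPT^-$ and $\sum_{i\ge j}b_i\le1/\theta_j$.

\emph{Run $j$} is a simulation of the algorithm of Section 3, with sincere play
for the reported costs and with
\[
\gamma=1,\qquad C=2\alpha^{j+1},\qquad\bar\lambda=\alpha^{1-j}.
\]
All runs have the same $\Gamma=2+H\psi(2\alpha^2)$. Independently of the
reports, choose $V$ for run $j$ so that $\Gamma B/V\le\alpha^{-j}/2$, and then
choose $T\ge\Gamma F$. Give each admitted packet, and each unit of reward, the
\emph{mass} $\Gamma/T$. The packets and rewards of a whole run, counted by
mass, have airtime at most
\begin{equation}\label{eq:run}
\Gamma(T+F)/T\le\Gamma+1.
\end{equation}
The mechanism has three steps.

\medskip\noindent\textbf{1) Flow Selection}: For each $j$, if
$\beta(c)\le\theta_j$, send $b_j(c)$ on route $k(c)$ (\emph{route mode}).
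Otherwise send the first $b_j(c)$ units of mass admitted in run $j$, on the
routes chosen in that run, splitting the last packet if necessary
(\emph{clock mode}).

\medskip\noindent\textbf{2) Payments}: Apply (\ref{eq:pay}), with upper limit
$\infty$, to the total loads from Step 1.

\medskip\noindent\textbf{3) Scaling}: Divide all flows and payments by
$H(4\ln\alpha+15)$.

\medskip
With the other reports fixed, let $y_l^j(z)$ be the load that portion $j$
places on SU $l$ in Step 1 when $l$ reports $z$. We write $b_j(z)$, $\beta(z)$
and $k(z)$ in the same way.

\begin{proposition}\label{prop:monotone}
Run $j$ admits a mass of at least $b_j(c)$, so Step 1 is well defined.
Moreover, $y_l^j(z)$ is nonincreasing in $z$.
\end{proposition}

\begin{proof}
Suppose $b_j(c)>0$. From an optimal affordable vector, delete the routes
containing a relay of cost above $2\alpha^{j+1}$. By (\ref{eq:costly}) this
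loses at most $\alpha^{-j}/2$. After scaling down, we obtain a vector to which
Theorem \ref{thm:main}(b) applies, with
$|\lambda|=\min\{\OPT(c)-\alpha^{-j}/2,\ \alpha^{1-j}\}$. The admitted mass is
therefore
\[
\Gamma A/T\ge|\lambda|-\alpha^{-j}/2\ge b_j(c).
\]

For monotonicity, first observe:
\begin{equation}\label{eq:stable}
\text{if $l\notin R_{k(z)}$ and $z'>z$, then $k(z')=k(z)$ and
$\beta(z')=\beta(z)$.}
\end{equation}
Indeed, the bottleneck cost of route $k(z)$ is unchanged, and that of no other
route decreases. Now let $z<z'$. We have $b_j(z')\le b_j(z)$ and
$\beta(z')\ge\beta(z)$, which leaves three cases.

Case 1: both reports give route mode. The load is
$b_j(z)\ind{l\in R_{k(z)}}$, and both factors are nonincreasing, the second by
(\ref{eq:stable}).

Case 2: both reports give clock mode. The two runs coincide for as long as $l$
stays under the report $z'$. After it leaves, that run admits no packet through
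$l$. Since $b_j(z')\le b_j(z)$, we get $y_l^j(z')\le y_l^j(z)$.

Case 3: $z$ gives route mode and $z'$ gives clock mode. Then $\beta$ has
changed, so $l\in R_{k(z)}$ by (\ref{eq:stable}). Hence
$y_l^j(z)=b_j(z)\ge b_j(z')\ge y_l^j(z')$.
\end{proof}

\begin{theorem}\label{thm:unbounded}
Let $\alpha\ge2$. Consider networks in which no SU lies on every route and at
most $\alpha$ SU links can be active together.

(a) The mechanism above is feasible and truthful on $[0,\infty)^N$, and its PU
throughput is $\OPT^-(c)/\big(H(4\ln\alpha+15)\big)$.

(b) For every $H$ and $\alpha$, there is such a network on which any truthful
mechanism with $|\lambda(c)|\ge\OPT^-(c)/\Gamma'$ for all $c$ has
$\Gamma'\ge H\sum_{i=1}^{\alpha-1}1/i\ge H\ln\alpha$.
\end{theorem}

\emph{Remark 6 (Relation to Auctions)}: If $H=1$ and the airtime of PU hops is
ignored, forwarded packets act as money paid for spectrum. The factor
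$\log\alpha$ then corresponds to the revenue bound of \cite{mv}. If all SU
links conflict, payments add up, and the factor $H$ corresponds to the
overpayment in path auctions \cite{frugal,ess}. Theorem \ref{thm:unbounded}
shows that under general interference the two losses can multiply, and that
their product is the worst case up to a constant. We make no claim about the
running time of this mechanism.

\subsection{Proof of Theorem \ref{thm:unbounded}}
\emph{Part (a).} The throughput formula follows from $\sum_jb_j=\OPT^-$.
Truthfulness follows from Proposition \ref{prop:monotone} and Lemma
\ref{lem:myerson}(b), once the payments are shown to be finite. It remains to
bound the airtime before scaling. Fix $c$, write $\beta^*=\beta^*(c)$, and let
\[
J=\{j:\ \theta_j<\beta^*,\ b_j(c)>0\}.
\]
Every route that avoids $l$ contains a relay of cost at least $\beta_l$. So
(\ref{eq:costly}) gives $\beta^*\OPT^-(c)\le\alpha$. For $j\in J$ we have
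$\OPT^-(c)>\alpha^{-j}$, and therefore $\alpha^{j-1}<\beta^*<\alpha^{j+1}$. It
follows that $|J|\le2$.

In run $j$ at the reports $c$, let $Y_l^j(z)$ be the mass of the packets
admitted through $l$ in slots with $\rho_l(t)\ge z$. For $z\ge c_l$, this is
also the total mass that run $j$ admits through $l$ when $l$ reports $z$. We
claim that, for $z\ge c_l$,
\begin{equation}\label{eq:envelope}
y_l^j(z)\le b_j(c)\,\ind{l\in R_{k(c)}}\ind{z\le\min\{\beta^*,\theta_j\}}
+\ind{j\in J}\,Y_l^j(z).
\end{equation}
Assume $y_l^j(z)>0$, so that $b_j(c)\ge b_j(z)>0$. If $z$ gives route mode,
then $l\in R_{k(z)}$, and hence $l\in R_{k(c)}$ by (\ref{eq:stable}). Also
$z\le\beta(z)\le\min\{\beta_l,\theta_j\}$. So the first term covers the load.
If $z$ gives clock mode, then $\theta_j<\beta(z)\le\beta_l\le\beta^*$. So
$j\in J$, and the second term covers the load. This proves (\ref{eq:envelope}).

Insert (\ref{eq:envelope}) into (\ref{eq:pay}). The first terms contribute only
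to the relays of route $k(c)$, and to each of them at most
\[
\sum_jb_j(c)\min\{\beta^*,\theta_j\}
\le\sum_{j\in J}b_j(c)\,\theta_j+\beta^*\sum_{j:\,\theta_j\ge\beta^*}b_j(c)
\le2+1.
\]
These payments need airtime at most $3H$. The flow sent in route mode is at
most $1$ and needs airtime at most $H+1$.

Every packet admitted through $l$ in run $j$ has $\rho_l(t)\ge c_l$. Hence
$\int_0^\infty Y_l^j(\max\{z,c_l\})\,dz$ is exactly the mass of the reward that
$l$ earns in that run. Furthermore, every nonzero portion sent in clock mode at
$c$ has $\theta_j<\beta(c)\le\beta^*$, and so has $j\in J$. The remaining
payments and flows are thus dominated by those of the complete runs $j\in J$.
By (\ref{eq:run}) they need airtime at most $2(\Gamma+1)$. The total airtime is
at most
\[
4H+1+2\big(3+H(1+\ln2+2\ln\alpha)\big)\le H(4\ln\alpha+15),
\]
so the scaled pair is feasible.

\emph{Part (b).} Take $\alpha$ routes with $H$ relays each, and let the SU
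links of each route conflict pairwise. Let $u_1,\dots,u_\alpha$ be independent
and uniform on $[0,1]$, and let $M>0$. Independently on each route $k$, give
one uniformly chosen relay the cost $Mu_k$, and give the others cost zero.

Condition on the costs outside route $k$. At the profile in which all relays of
route $k$ report zero, their SU rates sum to at most $1$. By Lemma
\ref{lem:myerson}(a), $\sum_{l\in R_k}\int_0^My_l(z)\,dz\le1$, where $y_l(z)$
is the flow on route $k$ when $l$ reports $z$ and the rest of the route reports
zero. Hence $\E\lambda_k\le1/(HM)$, and
\begin{equation}\label{eq:alg}
M\,\E|\lambda(c)|\le\alpha/H.
\end{equation}

Let $u_{(1)}\le\dots\le u_{(\alpha)}$ be the order statistics, and put
$G=\sum_{i\ge2}1/u_{(i)}$. Removing one SU leaves $\alpha-1$ routes. Split a
unit of flow among them in proportion to $1/u_k$. Their costly relays can be
paid concurrently in at most $M/G$ slots. By (\ref{eq:two}),
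$\OPT^-(c)\ge1/(2+M/G)$.

The variable $u_{(i)}$ has the distribution $\mathrm{Beta}(i,\alpha-i+1)$, so
$\E[1/u_{(i)}]=\alpha/(i-1)$ for $i\ge2$. Monotone convergence gives
\[
\liminf_{M\to\infty}M\,\E\,\OPT^-(c)\ge\E G=\alpha\sum_{i=1}^{\alpha-1}\frac1i.
\]
Comparison with (\ref{eq:alg}) proves the claim. \qed

\section{Conclusions and Future Works}
We have studied the elastic cooperative CRN when the relays' costs are private.
With bounded costs, the backlogs that guide scheduling can also set the
rewards, and the resulting ratio approaches the best worst-case ratio of
dominant-strategy mechanisms to within an additive $4$. With unbounded costs
and no indispensable SU, the best worst-case ratio against the optimum without
the most valuable SU is $\Theta(H\log\alpha)$. The leading constant in this
last result remains open. Our lower bounds concern worst-case networks and
dominant strategies. It would be interesting to characterize $\Gamma^*$ for
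each individual network, and to learn how much a PU gains from a prior
distribution on the costs.

\end{document}
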